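# A Short Proof of the Training/Validation Split Theorem

Claude

*Autonomous unpublished manuscript*

The note *Training/Validation Split Theorem* (November 1, 2016; "the source" below) compares a model tuned on a validation set with the best model available to the tuning procedure. Its main result, Theorem 3, is a sharp oracle inequality for the error at the validation covariates. It holds for fixed training data, under sub-Gaussian errors and an entropy condition. A version of the result appears in Feng and Simon [4].

The source proves the theorem by peeling, quoting a maximal inequality for empirical processes on each shell. The proof given here uses neither device. We condition on the event that selection fails and estimate the mean excess error on that event with one telescoping sum. This mean appears on both sides of the estimate and cancels, leaving the tail bound.

The observations follow the model

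$$y=g^*(x)+\epsilon .$$

A training set $T$ yields the fitted models

$$\mathcal G(T)=\{\hat g(\cdot|\boldsymbol\lambda):\boldsymbol\lambda\in\Lambda\}.$$

We identify each function with its values at the $n_V$ validation covariates. The inner product is $\langle f,h\rangle_V=n_V^{-1}\sum_{i\in V}f(x_i)h(x_i)$, with norm $\|\cdot\|_V$. The selected model and the oracle are

$$\hat g\in\arg\min_{g\in\mathcal G(T)}\|y-g\|_V,\qquad \tilde g\in\arg\min_{g\in\mathcal G(T)}\|g-g^*\|_V .$$

As in the source, these minimizers are taken to exist, with $\hat g$ measurable. The oracle error and the excess error are

$$\Delta=\|\tilde g-g^*\|_V,\qquad D=\|\hat g-g^*\|_V^2-\Delta^2 .$$

The entropy $H(u)=H(u,\mathcal G(T),\|\cdot\|_V)$ is the logarithm of the size of a smallest $u$-cover of $\mathcal G(T)$. It is nonincreasing in $u$.

All probabilities are conditional on $T$ and on the validation covariates, so $\mathcal G(T)$, $\tilde g$ and $\Delta$ are not random. The validation errors are independent and sub-Gaussian: for some $b>0$, we have $Ee^{t\epsilon_i}\le e^{b^2t^2/2}$ for all real $t$. (The Appendix derives this from the exponential-square form of the assumption.) The only consequence we use is that, for every fixed vector $w$,

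$$E\exp\langle\epsilon,w\rangle_V\le\exp\left(\tfrac12s^2\|w\|_V^2\right),\qquad s=b/\sqrt{n_V}. \tag{1}$$

The theorems keep their numbers from the source.

1. Section 1 states Theorem 3, in a slightly stronger form, and contains its entire proof.
2. Section 2 specializes it to fits that are Lipschitz in the penalty parameters.
3. Section 3 credits the ideas used and compares the proof with earlier arguments.

## 1 Theorem 3

Assume (1), and set $a=48b$ and $c=1\vee4a$.

**(i)** Let $\delta>0$ and $R=\delta\vee4\Delta$. If

$$\sqrt{n_V}\,\delta^2\ge a\int_0^RH^{1/2}(u)\,du, \tag{2}$$

then

$$Pr\left(D\ge\delta^2\right)\le\exp\left(-\frac{n_V\delta^4}{a^2R^2}\right). \tag{3}$$

**(ii)** (The statement in the source.) Let $r,\sigma>0$. Assume that whenever $\|\epsilon\|_T\le2\sigma$,

$$\int_0^RH^{1/2}(u)\,du\le\psi_T(R)\quad\text{for all }R>r .$$

Then for every training set with $\|\epsilon\|_T\le2\sigma$, and every $\delta>r$ with

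$$\sqrt{n_V}\,\delta^2\ge a\left(\psi_T(\delta)\vee\delta\vee\psi_T(4\Delta)\vee4\Delta\right),$$

we have

$$Pr\left(D\ge\delta^2\right)\le c\exp\left(-\frac{n_V\delta^4}{c^2\Delta^2}\right)+c\exp\left(-\frac{n_V\delta^2}{c^2}\right). \tag{4}$$

The first term is read as zero when $\Delta=0$.

The source also assumes that $\psi_T(u)/u^2$ is nonincreasing, and it bounds only the smaller event $\{D\ge\delta^2\}\cap\{\|\epsilon\|_V\le2\sigma\}$. Neither restriction is needed here.

### Proof

Assume (2), and let $A=\{D\ge\delta^2\}$. If $A$ has probability zero, (3) is immediate, so write $Pr(A)=e^{-L}$. Let $E_A$ denote expectation conditional on $A$. For a random vector $W$, put $|W|_A=(E_A\|W\|_V^2)^{1/2}$. Define the number $\theta$ by

$$E_AD=\theta\delta^2 .$$

Then $\theta\ge1$ by the definition of $A$. By (2), $H(u)$ is finite for every $u>0$, so $\mathcal G(T)$ is bounded and $\theta<\infty$.

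**1. Bound a vector with finitely many values**

Let $W$ take values in a fixed set of at most $N$ vectors. It may depend on $\epsilon$ in any way. For $t>0$, Jensen's inequality and (1) give

$$
\begin{aligned}
\exp\left(tE_A\langle\epsilon,W\rangle_V-\tfrac12t^2s^2|W|_A^2\right)
&\le E_A\exp\left(t\langle\epsilon,W\rangle_V-\tfrac12t^2s^2\|W\|_V^2\right)\\
&\le e^L\sum_wE\exp\left(t\langle\epsilon,w\rangle_V-\tfrac12t^2s^2\|w\|_V^2\right)\le Ne^L,
\end{aligned}
$$

where $w$ runs over that set. Take logarithms, divide by $t$ and optimize over $t$ to get

$$E_A\langle\epsilon,W\rangle_V\le s\,|W|_A\sqrt{2\log N+2L}. \tag{5}$$

**2. Approximate the selected model**

Let $u_k=2^{1-k}\theta R$ for $k\ge0$, and let $g_0=\tilde g$. For $k\ge1$, fix a smallest $u_k$-cover of $\mathcal G(T)$ and let $g_k$ be its element nearest to $\hat g$, with ties broken in a fixed order.

Then $|\hat g-g_k|_A\le u_k$ for all $k\ge0$. For $k\geq 1$ this holds by construction. For $k=0$, use $\|\hat g-\tilde g\|_V^2\le2\|\hat g-g^*\|_V^2+2\Delta^2=2D+4\Delta^2$ to get

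$$|\hat g-g_0|_A^2\le2\theta\delta^2+4\Delta^2\le(2\theta R)^2 .$$

So for $k\ge1$ the increment $g_k-g_{k-1}$ satisfies $|g_k-g_{k-1}|_A\le3u_k$, and it takes at most $e^{2H(u_k)}$ values. By (5) and the monotonicity of $H$,

$$E_A\langle\epsilon,g_k-g_{k-1}\rangle_V\le3su_k\sqrt{4H(u_k)+2L}\le12s\int_{u_{k+1}}^{u_k}\left(H^{1/2}(u)+\sqrt L\right)du. \tag{6}$$

**3. Sum and cancel $\theta$**

Expanding $\|y-\hat g\|_V^2\le\|y-\tilde g\|_V^2$ gives $D\le2\langle\epsilon,\hat g-\tilde g\rangle_V$. Now sum (6) over $k\ge1$. The left sides telescope to $E_A\langle\epsilon,\hat g-\tilde g\rangle_V$, because $|E_A\langle\epsilon,\hat g-g_k\rangle_V|\le u_kE_A\|\epsilon\|_V\to0$. Hence

$$\theta\delta^2=E_AD\le24s\int_0^{\theta R}\left(H^{1/2}(u)+\sqrt L\right)du\le24s\,\theta\left(\int_0^RH^{1/2}(v)\,dv+R\sqrt L\right).$$

The last step substitutes $u=\theta v$ and uses $H(\theta v)\le H(v)$. Cancel $\theta$ and apply (2):

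$$\delta^2\le\tfrac12\delta^2+24sR\sqrt L .$$

Thus $L\ge n_V\delta^4/(a^2R^2)$, which is (3).

For (ii), the radius $R=\delta\vee4\Delta$ exceeds $r$, and $\psi_T(R)$ is either $\psi_T(\delta)$ or $\psi_T(4\Delta)$. So (2) holds. The right side of (3) is at most the first term of (4) if $R=4\Delta$, and at most the second if $R=\delta$. ∎

## 2 Theorem 1

Assume (1). Let $\Lambda=[\lambda_{min},\lambda_{max}]^J$, and write $\ell=\lambda_{max}-\lambda_{min}>0$ and $n=n_V\vee n_T$. Fix a training set for which, with some $C>0$,

$$\|\hat g(\cdot|\boldsymbol\lambda)-\hat g(\cdot|\boldsymbol\lambda')\|_V\le C\|\boldsymbol\lambda-\boldsymbol\lambda'\|_2\quad\text{for all }\boldsymbol\lambda,\boldsymbol\lambda'\in\Lambda .$$

Define

$$d=J+J\log\left(1+\tfrac12nC\ell\sqrt J\right),\qquad\alpha=4a\sqrt d .$$

Then (4) holds for every $\delta>1/n$ with

$$\delta^2\ge\frac{\alpha^2}{n_V}\vee\frac{\alpha\Delta}{\sqrt{n_V}} .$$

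### Proof

**1. Bound the entropy integral**

Divide each edge of $\Lambda$ into $\lceil C\ell\sqrt J/(2u)\rceil$ equal parts. The fits at the centers of the resulting cubes form a $u$-cover, so $H(u)\le J\log(1+C\ell\sqrt J/(2u))$. For $R>1/n$ and $0<v\le1$, it follows that $H(Rv)\le d-J+J\log(1/v)$. By Jensen's inequality,

$$\int_0^RH^{1/2}(u)\,du\le R\left(\int_0^1H(Rv)\,dv\right)^{1/2}\le R\sqrt d .$$

**2. Check condition (2)**

With $R=\delta\vee4\Delta$, the assumption on $\delta$ gives $\sqrt{n_V}\,\delta^2\ge\alpha(\delta\vee\Delta)\ge aR\sqrt d$. So (2) holds, and (3) and (4) follow as in Section 1. ∎

(In place of $d$, the source uses $\log(1/C_J)+J+J\log(32nC\ell)$, where $C_J$ is the volume of the unit ball in $\mathbb R^J$. Since $1/C_J\ge(J/(2\pi e))^{J/2}$, that expression is at least $d$ whenever $nC\ell\ge1$. Without a lower bound on $nC\ell$ it can be negative. The source also prints the threshold in this theorem as $\delta$, where its proof gives $\delta^2$.)

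## 3 Understanding the simplification

The individual ingredients of Section 1 are known.

- The telescoping sum is the chaining of Kolmogorov and Dudley [3]. It is the one multiscale argument that remains, and it is written out in full above.
- Deriving a tail bound from a bound on the mean over an event is a device I know from Pisier [10], Ledoux and Talagrand [5, Chapter 11] and Massart [8].
- Inequality (5) is an elementary, conditional form of the selection-bias bound of Russo and Zou [11].
- Chaining the output of a selection rule appears in Asadi, Abbe and Verdú [1]. Versions with increments measured in mean square are in Zhou, Tian and Liu [13] and in Chu and Raginsky [2].
- The closest idea is due to Liu [7]. He avoids peeling in a bound on *expected* risk by stopping an entropy-type integral at the root mean square spread of the estimator.

The step I have not seen elsewhere is to choose the starting radius $2\theta R$ from the mean excess error *conditional on failure*. With this choice, a single computation both localizes the estimator and gives the exponential tail. The earlier routes that I know each need more.

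**Peeling.** The source divides the failure event into infinitely many shells and splits each shell into two cases. It checks the hypotheses of van de Geer's Corollary 8.3 [12] across the shells, using the monotonicity of $\psi_T(u)/u^2$, and then sums the tail bounds. That corollary needs its own chaining proof, which the source does not include. Here the shells and cases are replaced by the inequality $H(\theta v)\le H(v)$, and the corollary is not used.

**Uniform bounds without shells.** Liang, Rakhlin and Sridharan [6, Section 5.1] combine a bound for an offset process on one cover with a Dudley-type tail bound at finer scales. Panchenko [9, Theorem 14.1] gives a chaining bound for Rademacher sums that adapts to the norm of each function. Neither states Theorem 3. To reach it along these lines, one first proves a deviation inequality uniformly over the class, assigning a failure probability to every scale, and then deduces the oracle inequality. Section 1 has no uniform deviation inequality and no failure probabilities to assign or sum. The same estimate (5) handles the coarsest increment and all the others.

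**Rate-distortion bounds.** Liu [7, Theorem 1] derives his localized bound from Dudley's inequality by lifting to type classes, and it controls an expectation. Section 1 needs neither Dudley's inequality nor the lifting, and it needs no concentration inequality to pass from a mean to a tail.

## 4 Appendix

### Lemma (sub-Gaussian constants)

(This is standard. It is included only because [4] and [12] state the noise assumption in the form below.)

Let $E\epsilon=0$ and $K^2(Ee^{\epsilon^2/K^2}-1)\le\sigma_0^2$. Then $Ee^{t\epsilon}\le e^{b^2t^2/2}$ for all real $t$, with $b=2(K\vee\sigma_0)$.

### Proof

Let $M=K\vee\sigma_0$. Expanding the exponential in the hypothesis gives $E\epsilon^{2k}\le k!\,M^{2k}$ for all $k\ge0$. Let $\epsilon'$ be an independent copy of $\epsilon$. Using in turn Jensen's inequality, symmetry, convexity of $\cosh$, the moment bound, and $(2k)!\ge2^k(k!)^2$, we get

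$$Ee^{t\epsilon}\le Ee^{t(\epsilon-\epsilon')}=E\cosh\big(t(\epsilon-\epsilon')\big)\le E\cosh(2t\epsilon)\le\sum_{k\ge0}\frac{(2tM)^{2k}\,k!}{(2k)!}\le e^{2t^2M^2}.\qquad∎$$
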